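# Accelerated Stochastic Gradient Method without Splitting Error for Overlapping Group and Fused Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regularizer is a sum of simple terms, stochastic gradient methods usually process the terms separately. After $T$ iterations, this splitting leaves an error of order $1/T$ on general convex problems and $1/T^2$ on strongly convex ones. We remove this error for every sum of weighted, arbitrarily overlapping $\ell_p$ group norms ($1\le p\le\infty$) and two-variable fusion penalties. The main step is an algorithm that solves the proximal step of the whole sum in an almost-linear expected number of arithmetic operations, with polylogarithmic dependence on the accuracy and the weights. For Euclidean groups, logarithmically many diagonally dominant linear systems suffice. With a smooth loss, the deterministic part of the error then decays as $1/T^2$, and geometrically under strong convexity. The noise term is unchanged, and nonsmooth losses and other regularizers keep their usual terms.

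## 1 Introduction

Many learning models minimize an expected loss plus a regularizer $r$ that encodes prior structure. Accelerated stochastic gradient methods [12, 17, 28] solve such problems at the optimal rate, provided that one can compute the proximal step

$$\min_x\ \frac{\|x-v\|^2}{2\eta}+r(x).\tag{1}$$

For a composite regularizer $r=\sum_k w_kr_k$, such as the overlapping group lasso, this step is itself a nontrivial optimization problem.

The common remedy is to solve (1) for each $r_k$ separately. Building on the proximal average of Yu [29], Zhong and Kwok [32] proposed PA-ASGD. Assuming that its iterates are bounded in mean square, they obtained the rates

$$\mathcal O\Big(\frac1{T^2}+\frac1{T^{3/2}}+\frac1T+\frac1{\sqrt T}\Big)\quad\text{and}\quad \mathcal O\Big(\frac1{T^2}+\frac{\log T}{T^2}+\frac1T\Big)$$

on general convex and strongly convex problems. In both, the second term is the price of splitting. The $T^{-3/2}$ term is tied to the $T^{-1/2}$ term through the stepsize, so even with a smooth loss and no noise, the first bound is at best of order $1/T$. Optimal primal-dual methods [8, 31] also have a $1/T$ term. It cannot be avoided if the $r_k$ are accessed only as black boxes [27].

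In this paper, we use the structure of the regularizer to remove this term at almost no asymptotic cost per iteration. We consider *pairwise* regularizers, a class that contains all sums of weighted group norms and fusion penalties $|ax_i+bx_j|$. If such a regularizer has size $N$, we solve (1) in time $N^{1+o(1)}$, up to logarithmic factors. No condition is placed on the overlaps, the weights or the solution. To our knowledge, this was not known even for the standard overlapping group lasso with $p=2$.

For a smooth loss and a pairwise regularizer, the resulting stochastic method has the rates

$$\mathcal O\Big(\frac{L_fD^2}{T^2}+\frac{\sigma D}{\sqrt T}\Big)\quad\text{and}\quad\mathcal O\Big(L_fD^2e^{-T\sqrt{\mu/L_f}/8}+\frac{\sigma^2}{\mu T}\Big),$$

with the constants defined in Section 2.1. The regularizer appears in neither bound, and the iterates are not assumed to be bounded. Our theorems cover the full problem of [32], but terms that are not pairwise are smoothed as before.

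Section 2 states the problem and reviews the tools. Section 3 presents the algorithm and its guarantees, Section 4 applies them to standard models, and Section 5 concludes. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $[a]_+=\max\{a,0\}$. Inequalities and scalar functions act entrywise on vectors. A function is *sublinear* if it is convex and positively homogeneous. Running times count real arithmetic, rounding and evaluations of functions of one or two variables at unit cost.

## 2 Background and Related Work

### 2.1 Problem Formulation

Following [32], we minimize

$$\phi(x)=f(x)+g(x)+r(x),\qquad x\in\mathbb R^d,$$

under three assumptions.

**A1** $f=\mathbb E f(\cdot,\xi)$ is $\mu$-strongly convex, $\mu\ge0$, and its gradient is $L_f$-Lipschitz, $L_f>0$.

**A2** $g=\mathbb E g(\cdot,\xi)$, where $g(x,\xi)=\max_{y\in\Omega}\{(\mathbf A_\xi x)^Ty-Q(y)\}$. The set $\Omega$ is compact and convex, $Q$ is convex and continuous, and $M=\mathbb E\|\mathbf A_\xi\|^2<\infty$.

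**A3** $r=\sum_{k=1}^Kw_kr_k$ is a convex combination of convex, $L_{r_k}$-Lipschitz functions. We write $\bar L^2=\sum_kw_kL_{r_k}^2$.

We assume that $\phi$ has a minimizer $x^*$ with $\|x^*\|\le D$. The regularizers of main interest are the following.

- **Group norms:** $\|(c_jx_j)_{j\in\mathcal G}\|_p$, with $c_j\ge0$ and $1\le p\le\infty$. The group, the weights and the exponent may differ from term to term.
- **Fusion penalties:** $|ax_i+bx_j|$, with $a,b\in\mathbb R$. The graph-guided fused lasso has $a=-b$.

### 2.2 Accelerated Gradient and Splitting Methods

Suppose that $g=0$ and the stochastic gradients have variance at most $\sigma^2$. With an exact proximal step, the optimal rate is $\mathcal O(L_fD^2/T^2+\sigma D/\sqrt T)$ [17]. Sufficiently accurate inexact steps are known to preserve acceleration [21].

Primal-dual splitting adds a term $\mathcal O(\bar LD/T)$ [8, 31]. Its constant can be reduced when the groups overlap little, but its order stays the same. Accelerating such schemes remains an active topic [10]. For deterministic access to the individual proximal steps, however, the terms $\bar LD/T$ and $\bar L^2/(\mu T^2)$ are unavoidable in the worst case [27].

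### 2.3 Smoothing Nonsmooth Functions

Choose a set $\mathcal I$ of indices whose regularizers will be smoothed. Put

$$r_0=\sum_{k\notin\mathcal I}w_kr_k,\qquad \bar g=g+\sum_{k\in\mathcal I}w_kr_k,\qquad G=\sqrt{MD_\Omega}+\sum_{k\in\mathcal I}w_kL_{r_k}.$$

Here $\omega:\Omega\to[0,D_\Omega]$ is a fixed continuous, 1-strongly convex function.

For $\gamma>0$, add $\gamma\sqrt{M/D_\Omega}\,(D_\Omega-\omega(y))$ inside the maximum in A2. For $k\in\mathcal I$, write $r_k(x)=\max_{\|y\|\le L_{r_k}}\{x^Ty-r_k^*(y)\}$ and add $\gamma(L_{r_k}^2-\|y\|^2)/(2L_{r_k})$ inside the maximum. Terms that contribute zero to $G$ are affine and are left alone. Call the resulting function $\bar g_\gamma$.

**Lemma 1** [19, 20]. *The function $\bar g_\gamma$ is convex, is nondecreasing in $\gamma$, has a $(G/\gamma)$-Lipschitz gradient, and satisfies $\bar g\le\bar g_\gamma\le\bar g+\gamma G$.*

If $G=0$, we read $G/\gamma$ as zero. The gradient of a smoothed $r_k$ costs one proximal step and has no noise. As in [32], the stochastic gradients of $f+\bar g_\gamma$ are assumed conditionally unbiased, with variance at most $\sigma^2$.

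### 2.4 Proximal Steps and Network Flows

Step (1) has a direct solution for tree-structured groups [15]. It reduces to network flow for $\ell_\infty$ groups without coordinate weights [18] and for the penalties $|x_i-x_j|$ [6]. In these two cases, almost-linear time already follows from [7]. For general overlapping Euclidean groups, the usual approach is a dual gradient method [30], whose worst-case guarantee is polynomial in the inverse accuracy.

We use the following results.

**Lemma 2.**

1. [5, 7] *In a graph with $m$ arcs, whose capacities and costs are integers of magnitude at most $W$, a minimum-cost circulation can be computed exactly in time $m^{1+o(1)}\log^2W$.*
2. [4] *In such a graph without negative cycles, single-source shortest paths can be computed in expected time $m\log^{\mathcal O(1)}m\cdot\log W$.*
3. [22] *A positive definite, symmetric diagonally dominant (SDD) system with $m$ nonzeros can be solved to relative error $\delta$ in the energy norm in expected time $m\log^{\mathcal O(1)}m\cdot\log(1/\delta)$.*

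## 3 Accelerated Stochastic Gradient with Rescaled Flows

### 3.1 Proposed Algorithm

We first describe the regularizers that need not be split.

**Definition 1 (Pairwise Regularizer).** *A convex function $r_0\ge0$ is* pairwise *if we are given a function*

$$\mathcal R(z)=\sum_{e=(i,j)}\rho_e(z_i,z_j)$$

*of nonnegative variables $z=(x^+,x^-,t)$, with each $\rho_e$ sublinear on $\mathbb R_+^2$ and $\Lambda$-Lipschitz in each argument, such that:*

1. *$\mathcal R(x^+,x^-,t)\ge r_0(x^+-x^-)$ for all $z\ge0$;*
2. *for every $x$, equality holds at $([x]_+,[-x]_+,t)$ for some $t$ with $\|t\|_\infty\le\|x\|_1$.*

*Its* size *$N$ is the number of variables plus the number of terms.*

**Lemma 3.** *Every sum of group norms and fusion penalties is pairwise. Its size is of order $d$ plus the total number of coordinates in all terms, and $\Lambda$ can be taken as the largest absolute coefficient.*

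From now on, $\mathcal I$ is chosen so that $r_0$ is pairwise. The outer method, in Figure 1, is accelerated dual averaging [19, 28] with decreasing smoothing [20].

**Figure 1: Accelerated stochastic gradient with rescaled flows (RF-ASGD).**

> **Input:** sequences $\{a_t\},\{\beta_t\},\{\gamma_t\},\{\epsilon_t\}$.
>
> **Initialize:** $y_0=z_0=s_0=0$, $A_0=0$, $\lambda_0=\beta_0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $A_t=A_{t-1}+a_t$, $\lambda_t=\beta_t+\mu A_t$ and $x_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$.
> 2. Draw a stochastic gradient $d_t$ of $f+\bar g_{\gamma_t}-\frac\mu2\|\cdot\|^2$ at $x_t$, and set $s_t=s_{t-1}+a_td_t$.
> 3. Find $z_t$ that minimizes $\Psi_t(x)=s_t^Tx+A_tr_0(x)+\frac{\lambda_t}2\|x\|^2$ to within $\epsilon_t$.
> 4. Set $y_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t$.
>
> **Output:** $y_T$.

The new part is the implementation of Step 3. By Definition 1, it amounts to minimizing

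$$\Phi(z)=\sum_{i=1}^n\varphi_i(z_i)+\sum_{e=(i,j)}\rho_e(z_i,z_j)\tag{2}$$

over a box $[0,R]^n$, with convex $\varphi_i$. This would be the dual of a flow problem if each $\rho_e$ depended only on $z_j-z_i$. Homogeneity makes this nearly true for *relative* changes $z\mapsto z\circ(1+\delta)$. At a point $z>0$, define

$$\begin{aligned}
\chi_i(s)&=\varphi_i(z_i(1+s))-\varphi_i(z_i)+s\sum_{e=(i,j)}\rho_e(z_i,z_j),\\
\chi_e(s)&=\tfrac12\big[\rho_e(z_i,z_j(1+2s))-\rho_e(z_i,z_j)\big],\\
\mathcal M(\delta)&=\sum_i\chi_i(\delta_i)+\sum_{e=(i,j)}\chi_e(\delta_j-\delta_i).
\end{aligned}$$

The sum in the first line is over the terms whose first index is $i$.

Given an integer $S$, let $h=2^{-S}$ and $H=2N\Lambda R$. Form $\hat{\mathcal M}$ by replacing each $\chi$ with its linear interpolant at $0,\pm h,\pm2h,\pm4h,\dots,\pm\frac12$. Then form $\tilde{\mathcal M}$ by rounding all slopes down to multiples of $Hh$, keeping the value zero at the origin. Minimizing $\tilde{\mathcal M}$ is the dual of an ordinary minimum-cost flow problem. Figure 2 does this repeatedly, inside boxes that move towards the origin.

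**Figure 2: Minimizing (2) by rescaled flows.**

> **Initialize:** $z=(R,\dots,R)$.
>
> **Repeat** $S$ times:
> 1. Set $u=z$.
> 2. Repeat $6S$ times: build $\tilde{\mathcal M}$ at $z$; minimize it over $\delta\in(h\mathbb Z)^n$ subject to $u/2\le z\circ(1+4\delta)\le u$; replace $z$ by $z\circ(1+\delta)$.
>
> **Output:** $z$.

**Theorem 1.** *Let (2) have $N\ge2$ terms. Suppose that each $\varphi_i$ is convex on $[0,2R]$, each $\rho_e$ is sublinear on $\mathbb R_+^2$, and every term is $\Lambda$-Lipschitz in each argument. For $S\ge\log_2N$, the output of Figure 2 satisfies*

$$\Phi(z)-\min_{[0,R]^n}\Phi\le68(S+2)\,2^{-S}N^2\Lambda R.$$

*The procedure solves $6S^2$ minimum-cost flow problems with $\mathcal O(NS)$ arcs and $\mathcal O(S)$-bit integer data. Its expected time is $N^{1+o(1)}S^6$.*

This gives part (a) of the next theorem. Part (b) uses a separate Newton method that needs no flow solver.

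**Theorem 2.** *Let $r_0$ be pairwise, let $\varepsilon>0$, and put*

$$S=\log\Big(N+\frac{(\|v\|+\eta\Lambda)^2}{\eta\varepsilon}\Big).$$

*(a) The proximal step (1) for $r_0$ can be solved to additive error $\varepsilon$ in expected time $N^{1+o(1)}S^6$.*

*(b) If $r_0$ is a sum of weighted Euclidean group norms, then $\mathcal O(S)$ SDD systems with $\mathcal O(N)$ nonzeros suffice. The expected time is $NS^2\log^{\mathcal O(1)}N$.*

### 3.2 Discussion

Splitting methods do incur their extra error on pairwise regularizers. The standard chain construction (compare [27]) shows this. Let $d=2T+2$ and

$$f(x)=\tfrac\mu2\|x\|^2-x_1,\qquad r(x)=\sum_{i<d}|x_i-x_{i+1}|.$$

Split $r$ into odd and even edges, so that $\bar L=2\sqrt d$ is valid. Since $r(x)\ge x_1-\frac1d\sum_ix_i$, the solution has all entries equal to $1/(\mu d)$, and its value is $-1/(2\mu d)$.

Consider a method that, like PA-ASGD, starts at zero and forms linear combinations of gradients and individual proximal steps. Each proximal call extends the support by at most one coordinate. After $2T$ calls we have $x_d=0$, and hence $\phi(x)\ge0$. With $D=\|x^*\|$, the error is at least $\bar LD/(4d)=\bar L^2/(8\mu d^2)$.

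Theorem 1 also reaches beyond ordinary flows. Consider a network with capacities $c_e$ and gain factors $\gamma_e\le1$. By linear programming duality, its maximum generalized flow has value

$$\min\Big\{\sum_{e=(i,j)}c_e[\gamma_ez_j-z_i]_+:\ z\in[0,1]^n,\ z_{\rm source}=0,\ z_{\rm sink}=1\Big\}.$$

With exact penalties for the two equalities, this has the form (2). So the value can be computed to high additive accuracy in almost-linear time. Earlier algorithms, which also return a flow, take $\tilde{\mathcal O}(m^{3/2})$ [11] and $\tilde{\mathcal O}(m+n^{3/2})$ [16] time on $m$ arcs.

Several ingredients come from earlier work:

- Rescaling by node labels and repeatedly solving ordinary flows is classical for generalized flow, where polynomially many rounds are used [13].
- Constant-factor local models underlie iterative refinement [1] and box-constrained Newton methods [9].
- We use the lattice argument of [25], variable doubling as in [14], the variational form of norms [3], and the flow duality in [2].
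- The Newton method exploits M-matrix structure, as do [11, 26]. Its energy estimate is a discrete analogue of one for quadratic backward stochastic equations [24].

Our contribution is to show that homogeneity reduces the number of rounds to a polylogarithm.

### 3.3 Convergence Analysis

Throughout, A1–A3 and the noise assumption of Section 2.3 hold, and $r_0$ is pairwise. The constant $G$ does not involve $r_0$.

#### 3.3.1 General Convex Problems

**Theorem 3.** *For constants $b,\gamma_1,\epsilon>0$, set*

$$a_t=t,\qquad \gamma_t=\frac{\gamma_1}t,\qquad \beta_{t-1}=8L_f+\frac{8G}{\gamma_t}+bt^{3/2},\qquad\epsilon_t=\frac{\epsilon}{4t^2}.$$

*Then, for every $T\ge1$,*

$$\mathbb E\phi(y_T)-\phi(x^*)\le\frac{8L_fD^2+2\epsilon}{T^2}+\frac{G(8D^2/\gamma_1+2\gamma_1)}{T}+\frac{2bD^2+4\sigma^2/b}{\sqrt T}.$$

*If $\sigma=0$, one may take $b=0$ and omit the last term.*

Compared with Theorem 1 of [32], the term $4\bar L^2/(bT^{3/2})$ is gone when $r$ is pairwise. The choice $\gamma_1=2D$, $b=\sigma/D$ and $\epsilon=L_fD^2$ gives

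$$\frac{10L_fD^2}{T^2}+\frac{8GD}T+\frac{6\sigma D}{\sqrt T}.$$

If $g=0$ and $r$ is pairwise, then $G=0$ and the middle term disappears.

#### 3.3.2 Strongly Convex Problems

Here we use a two-phase schedule, in the manner of [23].

**Theorem 4.** *Let $\mu>0$ and $\kappa=L_f/\mu$. Fix $T\ge1$ and $\epsilon>0$, and set*

$$\theta_t=\sqrt{8\kappa}+\tfrac14\big[t-\lceil T/2\rceil\big]_+,\qquad \beta_t=8L_f,\qquad\gamma_t=\frac{8G}{\mu\theta_t^2},$$

$$a_1=1,\qquad a_t=\frac{\sqrt{A_{t-1}\lambda_{t-1}/\mu}}{\theta_t}\ \ (t\ge2),\qquad\epsilon_t=\frac{\epsilon a_t}2.$$

*Then*

$$\mathbb E\phi(y_T)-\phi(x^*)\le L_fD^2\min\Big\{\frac{100}{T^2},\,8e^{-T/(8\sqrt\kappa)}\Big\}+\frac{1536\,G^2}{\mu T^2}+\frac{28\sigma^2}{\mu T}+\epsilon.$$

The pairwise terms again contribute nothing, where Theorem 2 of [32] charges $8\bar L^2\log T/(\mu T^2)$. The tolerance $\epsilon$ can be made negligible, because it enters the cost only through a logarithm.

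**Proposition 1.** *Let $\Gamma\ge2$ bound $N$, $T$, all nonzero problem and tuning constants, and their reciprocals. In Theorems 3 and 4, an iteration uses one stochastic gradient, one proximal step for each $k\in\mathcal I$, and further expected time $N^{1+o(1)}\log^6\Gamma$. In the case of Theorem 2(b), the further time is $N\log^{\mathcal O(1)}\Gamma$.*

## 4 Examples

Take a smooth loss and any sum of group norms and fusion penalties. Table 1 gives the number of iterations needed for error $\varepsilon$, with exact gradients or sufficiently large mini-batches.

**Table 1: Iteration counts, with the other constants fixed.**

| | general convex | strongly convex |
|---|---|---|
| PA-ASGD [32] | $\mathcal O(1/\varepsilon)$ | $\tilde{\mathcal O}(1/\sqrt\varepsilon)$ |
| limit of splitting (Section 3.2) | $\Omega(1/\varepsilon)$ | $\Omega(1/\sqrt\varepsilon)$ |
| RF-ASGD | $\mathcal O(1/\sqrt\varepsilon)$ | $\mathcal O(\log(1/\varepsilon))$ |

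The mini-batches add only $\mathcal O(\sigma^2D^2/\varepsilon^2)$ samples in the first column and $\mathcal O(\sigma^2/(\mu\varepsilon))$ in the second, where $\sigma^2$ is the single-sample variance.

For the three models studied in [32], the consequences are as follows.

- **Batch overlapping group lasso with a ridge term.** The guarantee improves from $\log T/T^2$ to geometric convergence, with nearly linear work on the regularizer in each iteration.
- **Overlapping group lasso with the hinge loss.** The regularizer's term disappears. The $1/T$ term from smoothing the loss remains.
- **Graph-guided logistic regression.** For the plain model, the same conclusion follows from known flow reductions. Our result also allows arbitrary edge coefficients and added group norms.

## 5 Conclusion

For overlapping group norms, fusion penalties and their mixtures, the splitting error of stochastic gradient methods can be removed while the work on the regularizer stays almost linear per iteration. The result does not improve the noise term, and it does not remove the splitting error for the nuclear norm. The running times are asymptotic, and the overhead of current almost-linear flow solvers is large. The Newton method for Euclidean groups avoids those solvers, but we have not tested either method numerically.

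## Appendix A: Proof of Lemma 3

Representations can be scaled, and can be added using separate auxiliary variables. It therefore suffices to treat one term.

For $|ax_i-bx_j|$ with $a,b\ge0$, take

$$\mathcal R=|ax_i^+-bx_j^+|+|ax_i^--bx_j^-|.$$

Property 1 is the triangle inequality. Property 2 follows from $|u-v|=|[u]_+-[v]_+|+|[-u]_+-[-v]_+|$. For $|ax_i+bx_j|$, exchange $x_j^+$ and $x_j^-$. Taking $b=0$ also covers group norms with $p=1$.

Now let $p>1$, let $q$ be its conjugate exponent, and scale so that $\max_jc_j=1$. For $u,t\ge0$, define

$$\rho(u,t)=\max_{0\le y\le1}\{uy-ty^q/q\}.$$

This function is sublinear, nonnegative, nondecreasing in $u$, and 1-Lipschitz in each argument. It equals $u-t/q$ for $u\ge t$. For $u<t$ it equals $u^p/(pt^{p-1})$, read as zero when $p=\infty$. Take

$$\mathcal R=t/q+\sum_{j\in\mathcal G}\big[\rho(c_jx_j^+,t)+\rho(c_jx_j^-,t)\big].$$

Let $x=x^+-x^-$, so that $|x_j|\le\max\{x_j^+,x_j^-\}$. For every $y\ge0$ with $\|y\|_q\le1$,

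$$\mathcal R\ge t/q+\sum_j\big(c_j|x_j|y_j-ty_j^q/q\big)\ge\sum_jc_j|x_j|y_j.$$

Maximizing over $y$ gives Property 1. At $x^\pm=[\pm x]_+$ and $t=\|(c_jx_j)_j\|_p\le\|x\|_1$, we get $\mathcal R=t/q+t/p=t$, which is Property 2. ∎

## Appendix B: Proof of Theorem 1

We repeatedly use one fact: if $\psi$ is convex and $\psi(0)=0$, then $\psi(cs)/c$ is nondecreasing in $c>0$.

Fix $u$ with $0<u\le R$, and a point $z\in[u/2,u]$. Let

$$I=\{\delta:\ u/2\le z\circ(1+\delta)\le u\}.$$

This box contains zero and lies in $[-\frac12,1]^n$. Figure 2 minimizes over lattice points of $I/4$, so its iterates stay in $[u/2,u]$. On $I/4$, the arguments of all the functions $\chi$ lie in $[-\frac38,\frac38]$.

Each $\chi$ is convex and vanishes at zero. It is $H$-Lipschitz, because $|\rho_e(z_i,z_j)|\le2\Lambda R$. Also, $\Phi$ varies by at most $H$ on $[0,R]^n$.

**Step 1: The model is accurate up to rescaling.** Write $\Delta(\delta)=\Phi(z\circ(1+\delta))-\Phi(z)$. We claim that

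$$\Delta(\delta)\le\mathcal M(\delta)\quad(\delta\in I/4),\qquad \mathcal M(\delta/4)\le\tfrac14\Delta(\delta)\quad(\delta\in I).\tag{3}$$

Let $\psi_e(s)=\rho_e(z_i,z_j(1+s))-\rho_e(z_i,z_j)$ for $s\ge-1$. Homogeneity gives the identity

$$\Delta(\delta)=\sum_i\chi_i(\delta_i)+\sum_{e=(i,j)}(1+\delta_i)\,\psi_e\Big(\frac{\delta_j-\delta_i}{1+\delta_i}\Big).$$

We have $\chi_e(s)=\psi_e(2s)/2$ and $1/(1+\delta_i)\le2$, which proves the first inequality. Since $1/(1+\delta_i)\ge\frac12$, we also have, for $s=\delta_j-\delta_i$,

$$4\chi_e(s/4)=2\psi_e(s/2)\le(1+\delta_i)\,\psi_e\big(s/(1+\delta_i)\big).$$

Together with $4\chi_i(\delta_i/4)\le\chi_i(\delta_i)$, this proves the second.

**Step 2: Discretization.** The interpolant $\hat\chi$ is convex and $H$-Lipschitz, and $\hat\chi\ge\chi$. Moreover,

$$\hat\chi(s/2)\le\tfrac12\chi(s)+Hh\qquad(|s|\le\tfrac12).\tag{4}$$

For $|s|<h$, this follows from the Lipschitz bounds. Otherwise some interpolation point $s'$ lies between $s/2$ and $s$, and

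$$\hat\chi(s/2)\le\frac{s}{2s'}\chi(s')\le\tfrac12\chi(s).$$

Rounding the slopes preserves their order, and hence convexity. It changes each $\hat\chi$ by at most $Hh/2$, so $|\tilde{\mathcal M}-\hat{\mathcal M}|\le NHh/2$ on $I/4$.

**Step 3: Convergence inside a box.** Let $\delta^*$ minimize $\Delta$ on $I$. Obtain $\delta'$ by rounding $\delta^*/8$ towards zero to the lattice. Then $\delta'\in I/4$, and each argument moves by at most $2h$. By (3) and (4), the computed $\delta$ satisfies

$$\begin{aligned}
\Delta(\delta)&\le\hat{\mathcal M}(\delta)\le\hat{\mathcal M}(\delta')+NHh\le\hat{\mathcal M}(\delta^*/8)+3NHh\\
&\le\tfrac12\mathcal M(\delta^*/4)+4NHh\le\tfrac18\Delta(\delta^*)+4NHh.
\end{aligned}$$

Thus an inner step multiplies the gap to $\min_{[u/2,u]}\Phi$ by at most $7/8$ and adds at most $4NHh$. Since $(7/8)^6<\frac12$, the gap after $6S$ steps is at most

$$\varepsilon'=33NHh.$$

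**Step 4: Submodularity.** Let $0\le a<a'$ and $0\le b<b'$, and put

$$\alpha=\frac{b(a'-a)}{a'b'-ab},\qquad\beta=\frac{a(b'-b)}{a'b'-ab}.$$

Both numbers lie in $[0,1]$, and

$$(a,b)=\alpha(a,b')+\beta(a',b),\qquad(a',b')=(1-\alpha)(a,b')+(1-\beta)(a',b).$$

Sublinearity gives $\rho_e(a,b)+\rho_e(a',b')\le\rho_e(a,b')+\rho_e(a',b)$. Hence, with entrywise minimum $\wedge$ and maximum $\vee$,

$$\Phi(y\wedge z)+\Phi(y\vee z)\le\Phi(y)+\Phi(z).\tag{5}$$

**Step 5: Moving the box.** Let $u_l$ be the point after $l$ outer rounds. Let $y$ minimize $\Phi$ on $[0,u_l]$, with value $\Phi_l$.

The point $y\vee u_{l+1}$ lies in $[u_l/2,u_l]$, so Step 3 gives $\Phi(u_{l+1})\le\Phi(y\vee u_{l+1})+\varepsilon'$. By (5),

$$\Phi_l\le\Phi_{l+1}\le\Phi(y\wedge u_{l+1})\le\Phi_l+\varepsilon'.$$

The midpoint $(y+u_l)/2$ also lies in $[u_l/2,u_l]$. By convexity,

$$\Phi(u_{l+1})-\Phi_{l+1}\le\tfrac12\big(\Phi(u_l)-\Phi_l\big)+\varepsilon'.$$

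The two recursions give $\Phi(u_S)-\Phi_0\le Hh+(S+2)\varepsilon'\le34(S+2)NHh$, which is the stated bound.

**Step 6: Reduction to a flow.** Put $\pi_i=\delta_i/h$, and add a node with $\pi_0=0$. Each term of $\tilde{\mathcal M}/(Hh^2)$ is a convex, piecewise linear function of one difference $\pi_j-\pi_i$. It has $\mathcal O(S)$ integer breakpoints and integer slopes, all of magnitude at most $2^S$.

On the feasible set, such a term is a constant plus a sum of hinges $c[\pm(\pi_j-\pi_i)-b]_+$, with integers $b$ and $c\ge0$. Its linear part is a hinge with $b=-2^S$.

The constraints are integer bounds on each $\pi_i-\pi_0$. Replace them by hinges whose weight exceeds the total weight of the objective's hinges. This penalty is exact, since moving a violating $\pi_i$ to its bound decreases the sum. We obtain

$$\min_\pi\sum_{a=(i,j)}c_a[\pi_j-\pi_i-b_a]_+,$$

with $\mathcal O(NS)$ terms and $\mathcal O(S)$-bit data. This is the linear programming dual of a minimum-cost circulation with capacities $c_a$ and costs $b_a$.

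Compute an optimal circulation. In its residual graph, compute shortest-path distances $\pi$ from a new source joined to all nodes at zero cost. These distances are integers. They satisfy $\pi_j-\pi_i\le b_a$ on unsaturated arcs and $\pi_j-\pi_i\ge b_a$ on arcs with positive flow. By complementary slackness they are optimal, and we shift them so that $\pi_0=0$.

By Lemma 2, each of the $6S^2$ steps takes expected time $(NS)^{1+o(1)}S^2$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Pairwise Regularizers

Let $x^\circ$ solve (1). Since $r_0\ge0=r_0(0)$ and the proximal map is nonexpansive, $\|x^\circ\|\le\|v\|$. We may thus assume $v\ne0$. Put $R=\sqrt d\,\|v\|$ and

$$\Phi(z)=\frac{\|x^+\|^2+\|x^-\|^2-2v^T(x^+-x^-)+\|v\|^2}{2\eta}+\mathcal R(z).$$

For $z\ge0$, this is at least the objective of (1) at $x^+-x^-$. Equality holds at the point that Property 2 associates with $x^\circ$, and that point lies in $[0,R]^n$.

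An $\varepsilon$-minimizer of $\Phi$ on this box therefore gives an $\varepsilon$-solution of (1). Apply Theorem 1 with Lipschitz constant $\Lambda+3R/\eta$ and a precision parameter of order $S$. ∎

### C.2 Euclidean Groups

Multiply (1) by $\eta$ and change signs so that $v\ge0$. We must minimize

$$P(x)=\tfrac12\|x-v\|^2+\sum_k\|c_k\circ x\|$$

to accuracy $\eta\varepsilon$, where each $c_k\ge0$ is nonzero. The minimizer $x^\circ$ is nonnegative. Let $B=\|v\|+\sum_{k,j}c_{kj}\le\|v\|+N\eta\Lambda$.

We follow a logarithmic barrier path in the variables $\log x_j$. For $x>0$ and $\tau>0$, define

$$q_{kj}=\frac{c_{kj}^2x_j}{\|c_k\circ x\|},\qquad\pi_{kj}=\frac{c_{kj}^2x_j^2}{\|c_k\circ x\|^2},\qquad\nu_j=x_j+\frac\tau{x_j},$$

and

$$\begin{aligned}
F_j&=\partial_jP(x)-\tau/x_j=x_j-v_j-\tau/x_j+\textstyle\sum_kq_{kj},\\
(Jw)_j&=\nu_jw_j+\textstyle\sum_{k,i}q_{kj}\pi_{ki}(w_j-w_i),\\
\mathcal E(w)_j&=\nu_jw_j^2+\textstyle\sum_{k,i}q_{kj}\pi_{ki}(w_j-w_i)^2.
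\end{aligned}$$

Here $\sum_i\pi_{ki}=1$ and $\sum_kq_{kj}\le B$. Direct calculation gives

$$J\mathbf 1=\nu,\qquad J(w^2)=2w\circ Jw-\mathcal E(w).\tag{6}$$

Also, $Jw\ge0$ implies $w\ge0$, as one sees from a smallest entry of $w$.

**Step 1: Taylor estimates.** Let $\|s\|_\infty\le1$, and let primes refer to $x'=x\circ e^s$ with the same $\tau$. There is an absolute constant $C\ge1$ such that, for all $p$,

$$|F'-F-Js|\le C\mathcal E(s),\qquad|J'p-Jp|\le C\sqrt{\mathcal E(s)\circ\mathcal E(p)}.\tag{7}$$

To prove this, fix $k,j$ and put $\vartheta_i=s_i-s_j$, $Z=\sum_i\pi_{ki}e^{2\vartheta_i}$ and $V=\sum_i\pi_{ki}\vartheta_i^2$. Then $Z\in[e^{-4},e^4]$ and $Z=1+2\sum_i\pi_{ki}\vartheta_i+\mathcal O(V)$. Hence

$$\begin{aligned}
q'_{kj}&=q_{kj}Z^{-1/2}=q_{kj}\big(1-\textstyle\sum_i\pi_{ki}\vartheta_i+\mathcal O(V)\big),\\
q'_{kj}\pi'_{ki}&=q_{kj}\pi_{ki}e^{2\vartheta_i}Z^{-3/2}=q_{kj}\pi_{ki}\big(1+\mathcal O(|\vartheta_i|+\sqrt V)\big).
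\end{aligned}$$

The term $x_j-\tau/x_j$ changes by $\nu_j(s_j+\mathcal O(s_j^2))$, and $\nu'_j=\nu_j(1+\mathcal O(|s_j|))$. Summing over $k$ gives the first estimate. The Cauchy–Schwarz inequality gives the second.

**Step 2: One Newton step.** Call $(x,\tau)$ *$\alpha$-centered* if $|F|\le Jw$ for some $w\in[0,\alpha]^d$. Suppose that this holds with $\alpha\le\alpha_0=1/(128C)$, and choose $s$ and $\tau'$ with

$$|Js+F|\le\frac{\alpha\tau}{40x},\qquad\Big(1-\frac\alpha{40}\Big)\tau\le\tau'\le\tau.\tag{8}$$

We show that $(x\circ e^s,\tau')$ is $(\alpha/2)$-centered.

Let $\bar w=w+\alpha\mathbf 1$. Then $|Js|\le J\bar w$, so $|s|\le\bar w\le2\alpha$. Put

$$p=8\alpha\bar w-s^2-\bar w^2,\qquad E=\mathcal E(s)+\mathcal E(\bar w).$$

We have $0\le p\le16\alpha^2$, and (6) gives

$$Jp=8\alpha J\bar w-2s\circ Js-2\bar w\circ J\bar w+E\ge E.$$

Each $\sqrt{\mathcal E(\cdot)_j}$ is a seminorm, and $\mathcal E(y^2)\le4\|y\|_\infty^2\mathcal E(y)$ for all $y$. Thus $\sqrt{\mathcal E(p)}\le16\alpha\sqrt E$, and (7) yields $J'p\ge E/2$. Using (7), (8) and $x'\le2x$, we get

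$$|F'|\le J'(2Cp)+\frac{\alpha\tau}{20x'},\qquad0\le2Cp\le\frac\alpha4.$$

Replacing $\tau$ by $\tau'$ changes each of $F'$ and $J'(2Cp)$ by at most $\alpha\tau/(40x')$. With double primes referring to $(x',\tau')$, and using $\tau\le2\tau'$,

$$|F''|\le J''(2Cp)+\frac{\alpha\tau}{10x'}\le J''\Big(2Cp+\frac\alpha4\mathbf 1\Big).$$

This proves the claim.

**Step 3: The number of steps.** Start at $\tau_0=(B/\alpha_0)^2$ and $x=\sqrt{\tau_0}\,\mathbf 1$. Then $|F|\le B\le\alpha_0\nu$, so this point is $\alpha_0$-centered.

At any $\alpha$-centered point with $\alpha\le\alpha_0$ and $\tau\le\tau_0$,

$$|F_j|\le\alpha(\nu_j+B),\qquad\nu_j\le|x_j-\tau/x_j|+2\sqrt\tau\le|F_j|+B+2\sqrt{\tau_0}.$$

Hence $\nu_j=\mathcal O(B)$ and $|F_j|=\mathcal O(\alpha B)$. Strong convexity and $x^\circ\ge0$ give

$$P(x)-P(x^\circ)\le(F+\tau/x)^T(x-x^\circ)-\tfrac12\|x-x^\circ\|^2\le\tfrac12\|F\|^2+d\tau.$$

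First apply Step 2 with $\alpha=\alpha_0$, shrinking $\tau$ by the factor $1-\alpha_0/40$, until $d\tau\le\eta\varepsilon/2$. Then keep $\tau$ fixed and halve $\alpha$ until $\|F\|^2\le\eta\varepsilon$. Each stage takes $\mathcal O(S)$ steps.

**Step 4: The linear systems.** We have

$$\operatorname{diag}(x)J=\operatorname{diag}(x^2+\tau)+\sum_k\|c_k\circ x\|\big(\operatorname{diag}(\pi_k)-\pi_k\pi_k^T\big).$$

Join coordinate $j$ to group $k$ by an edge of weight $\|c_k\circ x\|\pi_{kj}$. Add $x_j^2+\tau$ to the diagonal of this graph's Laplacian at each coordinate node. The result is a positive definite SDD matrix with $\mathcal O(N)$ nonzeros, and $\operatorname{diag}(x)J$ is its Schur complement on the coordinate nodes.

Solve the SDD system with right-hand side $(-x\circ F,0)$ to relative energy error $\delta$. The coordinate part then has relative error at most $\delta$ in the energy norm of the Schur complement. That matrix has eigenvalues in $[\tau,\mathcal O(B^2)]$, and $\|x\circ F\|=\mathcal O(\sqrt d\,\alpha B^2)$. So $\log(1/\delta)=\mathcal O(S)$ suffices for (8), and Lemma 2 gives the running time. ∎

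## Appendix D: Proofs for Section 3.3

Let $z_t^\circ$ be the exact minimizer of $\Psi_t$, and let $L_t=L_f+G/\gamma_t$. The following is the standard dual averaging estimate, with inexact steps.

**Lemma 4.** *Suppose that $\beta_t>0$ is nondecreasing, $\gamma_t$ is nonincreasing, and $4L_ta_t^2\le A_t\lambda_{t-1}$ for $t\le T$. Then*

$$A_T\,\mathbb E[\phi(y_T)-\phi(x^*)]+\frac{\lambda_T}2\mathbb E\|z_T^\circ-x^*\|^2\le\frac{\beta_TD^2}2+\sum_{t=1}^T\Big(a_t\gamma_tG+\frac{2a_t^2\sigma^2}{\lambda_{t-1}}+2\epsilon_t\Big).\tag{9}$$

*Proof.* Write $\ell_t=f+\bar g_{\gamma_t}-\frac\mu2\|\cdot\|^2$, $\bar r=r_0+\frac\mu2\|\cdot\|^2$ and $\Delta_t=z_t-z_{t-1}$. Define

$$U_t=A_t\big[\ell_t(y_t)+\bar r(y_t)-\phi(x^*)\big],\qquad V_t=\Psi_t(x^*)-\min\Psi_t,$$

with $U_0=0$ and $\epsilon_0=0$.

We have $y_t-x_t=a_t\Delta_t/A_t$. Smoothness of $\ell_t$, convexity of $\ell_t$ and $\bar r$, and Lemma 1 give

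$$U_t\le U_{t-1}+a_t\gamma_tG+a_t\big[\nabla\ell_t(x_t)^T(z_t-x^*)+\bar r(z_t)-\bar r(x^*)\big]+\frac{\lambda_{t-1}}8\|\Delta_t\|^2.$$

Strong convexity of $\Psi_{t-1}$ and the accuracy of $z_{t-1}$ give

$$\Psi_{t-1}(z_t)\ge\min\Psi_{t-1}+\frac{\lambda_{t-1}}4\|\Delta_t\|^2-\epsilon_{t-1}.$$

Combining this with $\min\Psi_t\ge\Psi_t(z_t)-\epsilon_t$ yields

$$V_t\le V_{t-1}-a_t\big[d_t^T(z_t-x^*)+\bar r(z_t)-\bar r(x^*)\big]+\frac{\beta_t-\beta_{t-1}}2D^2-\frac{\lambda_{t-1}}4\|\Delta_t\|^2+\epsilon_t+\epsilon_{t-1}.$$

Add the two recursions. The noise $e_t=d_t-\nabla\ell_t(x_t)$ enters through

$$-a_te_t^T(z_t-x^*)-\frac{\lambda_{t-1}}8\|\Delta_t\|^2\le-a_te_t^T(z_{t-1}-x^*)+\frac{2a_t^2\|e_t\|^2}{\lambda_{t-1}}.$$

All iterates are square integrable by induction, so the first term on the right has mean zero. Sum over $t$, and use $V_0\le\beta_0D^2/2$, $V_T\ge\frac{\lambda_T}2\|z_T^\circ-x^*\|^2$ and $\ell_T+\bar r\ge\phi$. ∎

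**Proof of Theorem 3.** Here $A_t=t(t+1)/2$ and $\lambda_{t-1}\ge8L_t+bt^{3/2}$, so Lemma 4 applies. The three sums in (9) are at most $T\gamma_1G$, $2T^{3/2}\sigma^2/b$ and $\epsilon$. Also,

$$\frac{\beta_TD^2}{2A_T}\le\frac{8L_fD^2}{T^2}+\frac{8GD^2}{\gamma_1T}+\frac{2bD^2}{\sqrt T}.$$

Dividing (9) by $A_T$ gives the result. ∎

**Proof of Theorem 4.** Since $L_f=\mu\theta_1^2/8$, we have $4L_t\le\mu\theta_t^2$ and $\lambda_0=\mu\theta_1^2$. The definition of $a_t$ then gives the condition of Lemma 4. It also gives

$$\frac{A_{t-1}}{\theta_t}\le a_t\le\frac{\lambda_{t-1}}{\mu\theta_t}.$$

By (9), the expected error is therefore at most

$$\frac{4L_fD^2}{A_T}+\frac1{A_T}\sum_{t\le T}a_t\Big(\frac{8G^2}{\mu\theta_t^2}+\frac{2\sigma^2}{\mu\theta_t}\Big)+\epsilon.\tag{10}$$

From $0\le\theta_t-\theta_{t-1}\le\frac14$ and $\theta_{t-1}\ge\sqrt8$, we get $(\theta_t/\theta_{t-1})^2\le1+2/(3\theta_t)$. Hence

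$$\frac{3A_{t-1}}{\theta_{t-1}^2}+\frac{a_t}{\theta_t^2}\le\frac{3A_{t-1}+2A_{t-1}/\theta_t+a_t}{\theta_t^2}\le\frac{3A_t}{\theta_t^2}.$$

By induction, $\sum_{t\le T}a_t/\theta_t^2\le3A_T/\theta_T^2$. By the Cauchy–Schwarz inequality, $\sum_{t\le T}a_t/\theta_t\le\sqrt3A_T/\theta_T$. Since $\theta_T\ge T/8$, these give the stated terms in $G$ and $\sigma$.

For $2\le t\le\lceil T/2\rceil$, we have $a_t\ge\max\{\sqrt{A_{t-1}},A_{t-1}/\theta_1\}$. Thus $\sqrt{A_t}\ge\sqrt{A_{t-1}}+\frac25$ and $A_t\ge e^{1/(4\sqrt\kappa)}A_{t-1}$. It follows that

$$A_T\ge\max\Big\{\frac{T^2}{25},\ \frac12e^{T/(8\sqrt\kappa)}\Big\},$$

which bounds the first term of (10). ∎

**Proof of Proposition 1.** Step 3 of Figure 1 is problem (1) with $v=-s_t/\lambda_t$, $\eta=A_t/\lambda_t$ and $\varepsilon=\epsilon_t/A_t$. In both settings, $\eta$, $1/\eta$ and $1/\varepsilon$ are at most $\Gamma^{\mathcal O(1)}$. For Theorem 4, this follows from $\mu\le1/\eta\le9L_f$ and $A_t/a_t\le1+\theta_t$.

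The right side of (9) at time $t$, divided by $A_t$, is also at most $\Gamma^{\mathcal O(1)}$. Hence so is $\mathbb E\|z_t^\circ\|^2$. Optimality of $z_t^\circ$ gives $\|v\|\le\|z_t^\circ\|+\eta\bar L$.

Thus the argument of the logarithm in Theorem 2 has expectation at most $\Gamma^{\mathcal O(1)}$. Jensen's inequality for the concave function $u\mapsto\log^6(e^5+u)$ gives $\mathbb ES^6=\mathcal O(\log^6\Gamma)$. The remaining vector operations take time $\mathcal O(d)$, and Theorem 2 completes the proof. ∎
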